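\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\barU}{\bar{\mathcal{U}}}
\newcommand{\tilU}{\widetilde{\mathcal{U}}}
\newcommand{\clH}{\mathcal{H}^\circ}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\ddz}{\tfrac{d}{d\zeta}}
\newcommand{\xz}{x^\circ}

\title{Randomized Control for Demand Dispatch:\\
A Short Proof of Optimality by a Conservation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bu\v{s}i\'c and Meyn proposed two randomized controllers for flexible loads with finitely many states, each defined by an ordinary differential equation (ODE). This paper gives short, self-contained proofs of their theorems on these controllers:
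\begin{itemize}
\item[(i)] For an irreducible nominal chain, the \emph{Individual Perspective Design} solves a one-parameter family of average-reward control problems with relative entropy cost, even in the presence of exogenous randomness. The optimality equation is a conservation law of the ODE, and this law prevents the solution from escaping to infinity. No separate theory of existence or differentiability is needed for the value function.
\item[(ii)] Suppose also that the chain is aperiodic, that there is no exogenous randomness, and that the product of the adjoint with the nominal transition matrix is irreducible. Then the \emph{System Perspective Design} has a passive linearization at every parameter value for which it is defined. The proof is the expansion of one square.
\end{itemize}
A two-state example shows that the second ODE, unlike the first, can blow up.
\end{abstract}

\section{Introduction}

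Many electric loads can shift their consumption in time without harm to their owners. A large population of such loads can help to balance the power grid, provided its aggregate response is predictable.

\subsection{Demand dispatch and the mean-field model}

In the architecture of Bu\v{s}i\'c and Meyn \cite{BM16}, the grid operator broadcasts a number $\zeta_t$ at time $t$, and every load draws its next state using a transition matrix $P_{\zeta_t}$. Let $\U(x)$ be the power consumed in state $x$. The distribution $\mu_t$ of the population and its mean consumption $y_t$ are modeled by
\begin{equation}
\mu_{t+1}=\mu_tP_{\zeta_t},\qquad y_t=\mu_t(\U).
\label{e:MF}
\end{equation}
The problem is to choose the family $\{P_\zeta\}$. Two choices are made in \cite{BM16}, both obtained by solving an ODE in $\zeta$ from a nominal matrix $P_0$. The Individual Perspective Design (IPD) aims at optimality for one load. The System Perspective Design (SPD) aims at passivity of the linearization of \eqref{e:MF}.

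\subsection{Contributions}

\begin{itemize}
\item[(i)] \emph{Optimality.} The main contribution is a new proof of the IPD theorem \cite[Thm.~2.2]{BM16}, restated as Theorem~\ref{t:IPD}. It covers all three of its conclusions, for every real $\zeta$, and it allows exogenous randomness. It requires that $P_0$ be irreducible, but not that it be aperiodic.

The proof starts from a local solution of the ODE and integrates once. This gives a single identity, \eqref{e:key}, in which a transition matrix $P$ is free. Setting $P=P_0$ gives global existence, averaging gives optimality, and maximizing over $P$ gives the average reward optimality equation (AROE). The small-$\zeta$ approximation \cite[Thm.~2.4]{BM16} follows in a few lines.

\item[(ii)] \emph{Passivity.} Theorem~\ref{t:SPD} is the SPD theorem \cite[Thm.~2.3]{BM16}, with its original hypotheses. Its original proof is already short, so the gain is smaller: the stationary process and its spectral density are replaced by Jensen's inequality. The bound is stated on the interval of existence of the SPD solution. This restriction is not explicit in \cite{BM16}, but it cannot be removed.
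\end{itemize}

\subsection{Prior work}

Without exogenous randomness, the control problem reduces to a Perron--Frobenius eigenvalue problem \cite{Tod07}. For the general case, \cite{BM16} defers to the companion paper \cite{BM18}. The proof there sets up a convex program over bivariate distributions (Prop.~3.3), solves the AROE (Thm.~3.4), and shows that the solution is differentiable in $\zeta$ (Lemmas B.2--B.4). The ODE is then found by differentiating the AROE. The shorter account in \cite[Thms.~2.3 and 2.4]{BM18b} relies on those lemmas.

Equations of this type can also be solved, for fixed $\zeta$, by nonlinear Perron--Frobenius theory \cite{GG04}, by convex duality \cite{NJG17}, or by a vanishing discount argument \cite[App.~G]{RBQR26}. On each of these routes, one must still prove regularity in $\zeta$ and then differentiate to reach the ODE. The proof given here keeps only that last computation, which is due to Bu\v{s}i\'c and Meyn, and reads it backwards. One linear estimate replaces both the existence theorem and the regularity argument.

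The other ingredients have precedents. Solving a family of equations by integrating in the parameter is the continuation method \cite{Dav53}. The estimate \eqref{e:bound} is an elementary instance of the boundedness of super-eigenspaces \cite[Thm.~4]{GG04}. The inequality behind it is of the kind used in an existence criterion of Nussbaum, recalled in \cite[\S1.1]{GG04}. The verification of optimality is the usual Gibbs variational argument, and \eqref{e:gap} has a known discounted analogue \cite{MXSS20}. The convexity argument appears in \cite[Prop.~2.1]{BM18}. For passivity, \eqref{e:B} is a form of \cite[Prop.~3.2]{BM16}, and the last step is the classical proof that the Poisson kernel of a contraction is positive \cite{SNF70}.

Section~\ref{s:design} defines the designs and proves the optimality theorem. Passivity is proved in Section~\ref{s:lin}, Section~\ref{s:ex} gives the example of blow-up, and Section~\ref{s:conc} concludes.

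\section{Design}
\label{s:design}

\subsection{Assumptions and Notation}

The state space $\X$ is finite, and $\U\colon\X\to\R$ is arbitrary. Functions are column vectors, probability mass functions (pmfs) are row vectors, and scalars are identified with constant functions. Fix $\xz\in\X$ and let $V=\{g\colon\X\to\R : g(\xz)=0\}$.

For transition matrices $P,P'$ and a pmf $\pi$, write
\[
D(P\|P')(x)=\sum_{x'}P(x,x')\log\frac{P(x,x')}{P'(x,x')},
\qquad
K_\pi(P\|P')=\sum_x\pi(x)D(P\|P')(x).
\]
Terms of weight zero are omitted, and the value $+\infty$ is allowed.

The proof of the optimality theorem uses three textbook facts.
\begin{itemize}
\item[(F1)] $D(P\|P')(x)\ge0$, with equality if and only if $P(x,\cdot)=P'(x,\cdot)$.
\item[(F2)] Every transition matrix $P$ on $\X$ has an invariant pmf. If $P$ is irreducible, this pmf is unique and strictly positive, and $Pf=f$ only for constant $f$.
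\item[(F3)] An initial value problem for a smooth vector field on $V$ has a unique maximal solution. It is smooth and defined on an open interval $J$. If it is bounded on bounded subsets of $J$, then $J=\R$.
\end{itemize}

\paragraph{Poisson's equation}
Let $P$ be irreducible with invariant pmf $\pi$. For any pmf $\nu$, let $M=I-P+1\otimes\nu$, where $1\otimes\nu$ has all rows equal to $\nu$. Then $\pi M=\nu$. If $Mf=0$, it follows that $\nu(f)=0$ and $Pf=f$, so $f=0$. Thus $M$ is invertible. Fixing $\nu$ shows that $\pi=\nu M^{-1}$ is a smooth function of $P$. Taking $\nu=\pi$ then shows the same for the fundamental matrix $Z=[I-P+1\otimes\pi]^{-1}$, and for
\[
\Phi(P):=Z\U-(Z\U)(\xz)\in V .
\]
Since $\pi Z=\pi$, this function solves Poisson's equation:
\begin{equation}
(I-P)\,\Phi(P)=\U-\pi(\U).
\label{e:fish}
\end{equation}

\paragraph{Nature and nurture}
To model exogenous randomness, let $\X=\X_u\times\X_n$, and fix a stochastic kernel $Q_0$ from $\X$ to the uncontrolled factor $\X_n$. Call $P$ \emph{admissible} if
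\[
P(x,x')=R(x,x_u')\,Q_0(x,x_n'),\qquad x'=(x_u',x_n'),
\]
for some stochastic kernel $R$ from $\X$ to $\X_u$. Throughout, \emph{the nominal matrix $P_0$ is admissible and irreducible}.

For $g\colon\X\to\R$, put $\hat g(x,x_u')=\sum_{x_n'}Q_0(x,x_n')g(x_u',x_n')$. Every admissible $P$ satisfies
\begin{equation}
\sum_{x'}P(x,x')\,\hat g(x,x_u')=Pg\,(x),
\label{e:tower}
\end{equation}
because both sides equal $\sum_{x_u'}R(x,x_u')\hat g(x,x_u')$.

\subsection{Common structure for design}

For $g\in V$, define
\begin{equation}
P^{(g)}(x,x')=P_0(x,x')\,e^{\hat g(x,x_u')-\Lambda_g(x)},
\qquad
\Lambda_g(x)=\log\sum_{x'}P_0(x,x')\,e^{\hat g(x,x_u')}.
\label{e:tilt}
\end{equation}
This transition matrix is admissible, since the exponent does not involve $x_n'$. It is irreducible, since it has the same support as $P_0$.

A design is specified by a map $\clH$ that assigns an element of $V$ to each such matrix. One solves
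\begin{equation}
\ddz g_\zeta=\clH\bigl(P^{(g_\zeta)}\bigr),\qquad g_0=0,
\label{e:ODE}
\end{equation}
and sets $P_\zeta=P^{(g_\zeta)}$. Let $\pi_\zeta$ be the invariant pmf of $P_\zeta$, and write $\barU_\zeta=\pi_\zeta(\U)$ and $H_\zeta=\ddz g_\zeta$. Differentiating $\Lambda_{g_\zeta}$ and using \eqref{e:tower} gives, for any design,
\begin{equation}
\ddz\Lambda_{g_\zeta}(x)=\sum_{x'}P_\zeta(x,x')\hat H_\zeta(x,x_u')=P_\zeta H_\zeta\,(x).
\label{e:dLambda}
\end{equation}

In \cite{BM16} the unknown is the exponent $h_\zeta=\hat g_\zeta$, and the ODE reads $\ddz h_\zeta=\widehat{\clH(P_\zeta)}$ with $h_0=0$. The two forms are equivalent because $g\mapsto\hat g$ is linear. A solution of \eqref{e:ODE} yields such an $h_\zeta$. Conversely, given $h_\zeta$, the function $g_\zeta=\int_0^\zeta\clH(P_s)\,ds$ satisfies $\hat g_\zeta=h_\zeta$, and hence solves \eqref{e:ODE}.

\subsection{Individual Perspective}

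\noindent\textbf{IPD solution:} Take $\clH(P)=\Phi(P)$ in \eqref{e:ODE}.

\medskip
The control problem for a single load is
\begin{equation}
\eta^*_\zeta=\max\bigl\{\zeta\pi(\U)-K_\pi(P\|P_0)\ :\ P\text{ admissible},\ \pi\text{ a pmf},\ \pi P=\pi\bigr\}.
\label{e:opt}
\end{equation}
Reducible matrices $P$ are allowed here. The associated AROE, for an unknown pair $(h,\eta)\in V\times\R$, is
\begin{equation}
\max_{P\text{ admissible}}\bigl\{\zeta\U(x)-D(P\|P_0)(x)+Ph\,(x)\bigr\}=h(x)+\eta,\qquad x\in\X.
\label{e:AROE}
\end{equation}
Neither problem is assumed in advance to have a solution.

\begin{theorem}
\label{t:IPD}
Let $P_0$ be admissible and irreducible. The IPD solution exists on all of $\R$, and is unique and smooth. For every $\zeta\in\R$:
\begin{itemize}
\item[\upshape(i)] The pair $(\pi_\zeta,P_\zeta)$ is the unique maximizer in \eqref{e:opt}.
\item[\upshape(ii)] The AROE has exactly one solution in $V\times\R$, namely $(h^*_\zeta,\eta^*_\zeta)$ with $h^*_\zeta=g_\zeta$. Hence the exponent defining $P_\zeta$ is
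\[
h_\zeta(x,x_u')=\sum_{x_n'}Q_0(x,x_n')\,h^*_\zeta(x_u',x_n').
\]
\item[\upshape(iii)] $\ddz\barU_\zeta=\frac{d^2}{d\zeta^2}\eta^*_\zeta\ge0$. In particular, $\barU_\zeta$ is non-decreasing in $\zeta$.
\end{itemize}
\end{theorem}

\begin{proof}
The vector field $g\mapsto\Phi(P^{(g)})$ is smooth on $V$, so \eqref{e:ODE} has a unique maximal solution on an open interval $J\ni0$. For $\zeta\in J$, put $\eta_\zeta=\int_0^\zeta\barU_s\,ds$.

\medskip
\noindent\textbf{Step 1: the conservation law.}
By \eqref{e:dLambda} and \eqref{e:fish}, we have $\ddz\Lambda_{g_\zeta}=H_\zeta-\U+\barU_\zeta$. Both $g_\zeta$ and $\Lambda_{g_\zeta}$ vanish at $\zeta=0$, so integration gives
\[
\zeta\U+\Lambda_{g_\zeta}=g_\zeta+\eta_\zeta .
\]
For admissible $P$, equations \eqref{e:tilt} and \eqref{e:tower} give $D(P\|P_0)=D(P\|P_\zeta)+Pg_\zeta-\Lambda_{g_\zeta}$. (Both sides are $+\infty$ at any $x$ for which $P(x,\cdot)$ has mass outside the support of $P_0(x,\cdot)$.) Eliminating $\Lambda_{g_\zeta}$, we obtain for every admissible $P$ and every $\zeta\in J$,
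\begin{equation}
\boxed{\ \zeta\U-D(P\|P_0)+Pg_\zeta\;=\;g_\zeta+\eta_\zeta-D(P\|P_\zeta).\ }
\label{e:key}
\end{equation}

\medskip
\noindent\textbf{Step 2: set $P=P_0$.}
With $c=\max\U-\min\U$, identity \eqref{e:key} and (F1) give
\[
g_\zeta-P_0g_\zeta\ \ge\ \zeta\U-\eta_\zeta=\int_0^\zeta(\U-\barU_s)\,ds\ \ge\ -c|\zeta| .
\]
The left side has mean zero under $\pi_0$, so its positive and negative parts have equal means. Therefore
\begin{equation}
\pi_0\bigl(|g_\zeta-P_0g_\zeta|\bigr)\le2c|\zeta| .
\label{e:bound}
\end{equation}
By (F2), the map $g\mapsto\pi_0(|g-P_0g|)$ is a norm on $V$. Hence $J=\R$ by (F3).

\medskip
\noindent\textbf{Step 3: average.}
If $P$ is admissible and $\pi P=\pi$, the mean of \eqref{e:key} under $\pi$ is
\begin{equation}
\zeta\pi(\U)-K_\pi(P\|P_0)=\eta_\zeta-K_\pi(P\|P_\zeta).
\label{e:gap}
\end{equation}
By (F1), the pair $(\pi_\zeta,P_\zeta)$ is optimal and $\eta^*_\zeta=\eta_\zeta$. Any maximizer $(\pi,P)$ has $P(x,\cdot)=P_\zeta(x,\cdot)$ whenever $\pi(x)>0$. Then $\pi P_\zeta=\pi P=\pi$, so $\pi=\pi_\zeta>0$, and thus $P=P_\zeta$. This proves (i).

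The function $\eta^*_\zeta=\eta_\zeta$ is smooth, with derivative $\barU_\zeta$. It is convex, since \eqref{e:opt} is a maximum of affine functions of $\zeta$. This proves (iii).

\medskip
\noindent\textbf{Step 4: maximize.}
By (F1), maximizing \eqref{e:key} over $P$ shows that $(g_\zeta,\eta^*_\zeta)$ solves \eqref{e:AROE}.

For uniqueness, let $(h,\eta)\in V\times\R$ be any solution. Choose a maximizing $P$ row by row, and average \eqref{e:AROE} under an invariant pmf of $P$. This gives $\eta\le\eta^*_\zeta$. Now use $P_\zeta$ as a competitor in \eqref{e:AROE}, and subtract \eqref{e:key} with $P=P_\zeta$. For $f=h-g_\zeta$ the result is
\[
f-P_\zeta f\ \ge\ \eta^*_\zeta-\eta\ \ge\ 0 .
\]
The left side has mean zero under $\pi_\zeta>0$, so it vanishes. Hence $\eta=\eta^*_\zeta$, and $f$ is the constant $f(\xz)=0$. This proves (ii).
\end{proof}

\subsection{System Perspective}

For irreducible $P$ with invariant pmf $\pi$, let $P^\dagger(x,x')=\pi(x')P(x',x)/\pi(x)$ be its adjoint in $L_2(\pi)$, and put $P^\triangledown=P^\dagger P$. This is a transition matrix that also preserves $\pi$.

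\medskip
\noindent\textbf{SPD solution:} Take $\clH(P)=\Phi(P^\triangledown)$ in \eqref{e:ODE}.

\medskip
The support of $P^\triangledown$ depends only on the support of $P$. If $P_0^\triangledown$ is irreducible, the vector field is therefore defined and smooth on all of $V$, and the SPD solution exists on a maximal open interval $J\ni0$.

Let $G^+_\zeta$ denote the delay-free transfer function of the linearization of \eqref{e:MF} at the constant input $\zeta$. Its formula, and the proof of the next theorem, are in Section~\ref{s:lin}.

\begin{theorem}
\label{t:SPD}
Suppose that $P_0$ is irreducible and aperiodic, that $P_0^\triangledown$ is irreducible, and that $\X_n$ is a singleton. For every $\zeta$ in the interval of existence $J$ of the SPD solution, the poles of $G^+_\zeta$ lie in the open unit disk, and
\[
G^+_\zeta(e^{j\theta})+G^+_\zeta(e^{-j\theta})\ \ge\ \sigma_\zeta^2:=\pi_\zeta\bigl((\U-\barU_\zeta)^2\bigr),\qquad\theta\in\R .
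\]
\end{theorem}

\subsection{Exponential family}

The IPD$_0$ design of \cite{BM16} replaces the IPD solution $g_\zeta$ by its tangent $\zeta H_0$, where $H_0=\Phi(P_0)$. Its loss can be read from \eqref{e:gap}.

\begin{corollary}
Let $P_\zeta$ be the optimal matrix of Theorem~\ref{t:IPD}, and let $P^{\rm e}_\zeta=P^{(\zeta H_0)}$ have invariant pmf $\pi^{\rm e}_\zeta$. As $\zeta\to0$, we have $P^{\rm e}_\zeta=P_\zeta+O(\zeta^2)$, and the objective of \eqref{e:opt} at $(\pi^{\rm e}_\zeta,P^{\rm e}_\zeta)$ equals $\eta^*_\zeta+O(\zeta^4)$.
\end{corollary}

\begin{proof}
The first claim holds because $g_\zeta=\zeta H_0+O(\zeta^2)$ and $g\mapsto P^{(g)}$ is smooth. By \eqref{e:gap} and $\log t\le t-1$, the loss lies between $0$ and
\[
\max_x\sum_{x':\,P_0(x,x')>0}\frac{\bigl(P^{\rm e}_\zeta(x,x')-P_\zeta(x,x')\bigr)^2}{P_\zeta(x,x')} .
\]
The denominators have positive limits as $\zeta\to0$, so this is $O(\zeta^4)$.
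\end{proof}

\section{Linearized Mean-Field Model}
\label{s:lin}

The assumptions of Theorem~\ref{t:SPD} are in force in this section. Fix $\zeta\in J$, write $P,\pi,H$ for $P_\zeta,\pi_\zeta,H_\zeta$, and put $\tilU=\U-\barU_\zeta$ and $\clE=\ddz P_\zeta$.

\subsection{Transfer function}

To first order, deviations of \eqref{e:MF} from the equilibrium $(\pi,\zeta)$ satisfy
\[
\delta\mu_{t+1}=\delta\mu_t\,P+\delta\zeta_t\,\pi\clE,\qquad \delta y_t=\delta\mu_t(\tilU).
\]
We may write $\tilU$ in place of $\U$ because $\delta\mu_t$ has total mass zero. The delay-free transfer function is $z$ times the transfer function of this system:
\begin{equation}
G^+_\zeta(z)=\pi\clE f_z,\qquad f_z=\sum_{k\ge0}z^{-k}P^k\tilU .
\label{e:G}
\end{equation}
The powers of an irreducible aperiodic matrix $P$ converge geometrically to $1\otimes\pi$, and $\pi(\tilU)=0$. The series therefore converges for $|z|>r$, for some $r<1$. This proves the claim about poles.

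\subsection{The positive real condition}

\begin{proof}[Proof of the bound in Theorem~\ref{t:SPD}]
Let $\langle\cdot,\cdot\rangle$ be the inner product of complex $L_2(\pi)$, linear in its first argument. Since $\X_n$ is a singleton, \eqref{e:tilt} and \eqref{e:dLambda} give $\clE(x,x')=P(x,x')[H(x')-PH(x)]$. For every $f\colon\X\to\mathbb C$ it follows that
\begin{equation}
\pi\clE f=\langle f,H\rangle-\langle Pf,PH\rangle=\langle f,(I-P^\triangledown)H\rangle=\langle f,\tilU\rangle,
\label{e:B}
\end{equation}
where the last equality is \eqref{e:fish} for $P^\triangledown$. Take $f=f_z$ with $z=e^{j\theta}$. By \eqref{e:G} we have $f-\tilU=z^{-1}Pf$. Expanding $\|f-\tilU\|^2=\|Pf\|^2$ gives
\[
G^+_\zeta(z)+G^+_\zeta(\bar z)=2\operatorname{Re}\langle f,\tilU\rangle=\sigma^2_\zeta+\|f\|^2-\|Pf\|^2 .
\]
Finally, $\|Pf\|^2\le\pi(P|f|^2)=\|f\|^2$ by Jensen's inequality.
\end{proof}

\section{Example}
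\label{s:ex}

The interval $J$ in Theorem~\ref{t:SPD} need not be all of $\R$. Take $\X=\{1,2\}$ with no exogenous component, $\xz=1$, $\U(1)=0$ and $\U(2)=1$. Let $P_0$ have rows $(\frac12,\frac12)$ and $(1,0)$. Then
\[
P^{(g)}=\begin{pmatrix}1-a&a\\1&0\end{pmatrix},\qquad a=\frac{e^{g(2)}}{1+e^{g(2)}}\in(0,1).
\]
Each such matrix $P$ is reversible, so $P^\triangledown=P^2$. This matrix has positive entries, and all hypotheses of Theorem~\ref{t:SPD} hold.

On functions of mean zero, $P$ acts as multiplication by $-a$. Hence $\Phi(P^\triangledown)=\U/(1-a^2)$, and the SPD equation becomes
\[
\frac{da}{d\zeta}=\frac{a(1-a)}{1-a^2}=\frac{a}{1+a},\qquad a(0)=\tfrac12 .
\]
Its solution is given by $\zeta=\log(2a)+a-\frac12$. As $\zeta$ increases to $\frac12+\log2$, we have $a\to1$ and $g_\zeta(2)\to\infty$. Thus $J=(-\infty,\frac12+\log2)$.

\section{Conclusions}
\label{s:conc}

For a finite irreducible nominal model, the ODE that computes the IPD controllers also proves that the optimal controllers exist and depend smoothly on $\zeta$. The only estimate required comes from comparison with the nominal chain. The SPD admits no such estimate in general, so its range of validity should be checked before it is used with large signals.

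\begin{thebibliography}{10}

\bibitem{BM16}
A.~Bu\v{s}i\'c and S.~Meyn, ``Distributed randomized control for demand dispatch,'' arXiv:1603.05966, 2016.

\bibitem{Tod07}
E.~Todorov, ``Linearly-solvable Markov decision problems,'' in \emph{Advances in Neural Information Processing Systems 19}, 2007, pp.~1369--1376.

\bibitem{BM18}
A.~Bu\v{s}i\'c and S.~Meyn, ``Ordinary differential equation methods for Markov decision processes and application to Kullback--Leibler control cost,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~1, pp.~343--366, 2018. arXiv:1605.04591.

\bibitem{BM18b}
A.~Bu\v{s}i\'c and S.~Meyn, ``Action-constrained Markov decision processes with Kullback--Leibler cost,'' arXiv:1807.10244, 2018.

\bibitem{GG04}
S.~Gaubert and J.~Gunawardena, ``The Perron--Frobenius theorem for homogeneous, monotone functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~356, pp.~4931--4950, 2004. arXiv:math/0105091.

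\bibitem{NJG17}
G.~Neu, A.~Jonsson, and V.~G\'omez, ``A unified view of entropy-regularized Markov decision processes,'' arXiv:1705.07798, 2017.

\bibitem{RBQR26}
J.~Roger, S.~Bodmer, J.~Qian, and B.~Riviere, ``Mixing regularization for average-reward $Q$-learning and $Q$-planning,'' arXiv:2610.14988, 2026.

\bibitem{Dav53}
D.~F. Davidenko, ``On a new method of numerical solution of systems of nonlinear equations,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~88, pp.~601--602, 1953.

\bibitem{MXSS20}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans, ``On the global convergence rates of softmax policy gradient methods,'' in \emph{Proc. International Conference on Machine Learning}, 2020.

\bibitem{SNF70}
B.~Sz.-Nagy and C.~Foia\c{s}, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\end{thebibliography}

\end{document}
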